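# Why Does Convexity Make Poverty Targeting Equitable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main theorems of Sahoo, Blumenstock, Niehaus, Selker and Wager (2026) on transfers targeted with imperfect proxies. Their negative theorem says that a nonconvex loss can make the optimal policy inequitable. We obtain it from two identical groups, without solving for the optimal policy. Their positive theorem says that strictly convex losses and convex FGT indices have a unique optimal policy, which is weakly equitable. We obtain it by writing each transfer as the length of a level set. Neither proof needs an auxiliary lemma, differentiation under an integral, or KKT conditions.

## 1 Introduction

A government that wants to reduce poverty with cash seldom knows what each household consumes. It sees proxies, such as location and housing, and must divide its budget on that basis. A natural rule is to choose the transfers that minimize an expected poverty measure. When does this rule give priority to those who are worse off?

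Sahoo et al. (2026) show that the answer turns on convexity. They call a family of policies *weakly equitable* if an increase in the budget never adds less to the transfer of a poorer group than to that of a richer one. Their Theorem 1 shows that nonconvex losses can violate this requirement. Their Theorem 2 shows that a broad class of convex losses satisfies it. This paper proves both results in full, by simpler arguments.

**Treating Equals Equally.** The original proof of the negative result solves an allocation problem with two point masses and a differentiable loss. It spreads the masses with Gaussian kernels and shows that the minimizers are stable. It then reaches general losses through a second smoothing and two technical lemmas. We use two groups with the *same* consumption distribution. Weak equity forces them to receive equal transfers, while nonconvexity says precisely that some unequal split does better.

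**Ranking Dollars.** The original proof of the positive result begins with two regularity lemmas. It solves pointwise KKT problems for each class of losses, argues uniqueness separately, and derives equity by solving a second optimization problem for the budget increment. We give a value to the $s$-th dollar paid to each group and pay every dollar whose value exceeds a threshold. One identity then gives optimality and uniqueness, and one set inclusion gives equity.

**Related Work.** Two literatures bear on these arguments. The first concerns the equity of optimal redistribution. Bourguignon and Fields (1990) show how the poverty measure determines who is helped under full information, and Kanbur (1987) studies allocation across groups. The observation that nonconvexity can make it optimal to treat identical people differently is familiar from Stiglitz (1982). The closest work is Sahoo et al. (2026), whose proofs are the only ones of these theorems that we know. We keep several of their ingredients: a two-group population and Gamma smoothing for the negative result, and a budget-clearing multiplier and a comparison of expected marginal losses for the positive one.

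The second literature concerns allocation by thresholds. Filling a level set is the idea behind the Neyman–Pearson lemma and the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). Kadane (1968) applies it to successive units of search effort, a discrete version of our ranking of dollars. Stone (1975, Sections 2.2 and 3.3) treats continuous effort and incremental budgets. We borrow this viewpoint but invoke none of these results.

## 2 Targeting Transfers via Loss Minimization

The model is that of Sahoo et al. (2026). A unit has characteristics $X\in\mathcal X=\mathbb R^d$ and consumption $Y\in\mathbb R_+=[0,\infty)$, with joint distribution $F$. A conditional distribution $F_{Y\mid X=x}$ is fixed for every $x$, and $\mathbb E_x$ denotes expectation under it. The poverty line is $c>0$.

Throughout, "decreasing" means nonincreasing. All conditions on the loss $L$ refer to its restriction to $\mathbb R_+$, since no other values enter the problem.

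**Definition 1 (Optimal Policy).** A policy is a measurable map $t:\mathcal X\to\mathbb R_+$. It is optimal at budget $B\ge0$ if it solves
$$
\min_t\ \big\{\mathbb E[L(Y+t(X))]\ :\ \mathbb E[t(X)]\le B\big\}. \tag{1}
$$

**Example 1 (FGT Indices).** The indices of Foster, Greer and Thorbecke (1984) use $L(z)=(c-z)^\alpha$ for $z<c$ and $L(z)=0$ otherwise. The choice $\alpha=0$ gives the poverty rate and $\alpha=1$ the poverty gap. The loss is convex when $\alpha\ge1$.

### 2.1 Weakly Equitable Policies

For distributions on $\mathbb R_+$, write $G\preceq_{\rm SD}G'$ for first-order stochastic dominance: $\int\phi\,dG\ge\int\phi\,dG'$ for every bounded decreasing $\phi$. Equality of $G$ and $G'$ is allowed, as it is in Sahoo et al. (2026).

**Definition 2 (Weak Equity).** A family of policies $t(\cdot\,;B)$ is weakly equitable if, for all $x,x'\in\mathcal X$ and all budgets $0\le B'\le B$,
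$$
F_{Y+t(X;B')\mid X=x}\preceq_{\rm SD}F_{Y+t(X;B')\mid X=x'}
\ \Longrightarrow\
t(x;B)-t(x;B')\ge t(x';B)-t(x';B'). \tag{2}
$$

**Assumption 1 (Imperfect Proxies).** Each $F_{Y\mid X=x}$ is continuously differentiable, and its density is positive on a subset of $\mathbb R_+$ that includes $(0,c)$.

We begin with the negative result, which covers the poverty rate. The original statement also assumes that $L$ is integrable, which we do not need.

**Theorem 1.** *Let $L$ be decreasing, bounded and nonconvex. There is a distribution $F$ satisfying Assumption 1 under which optimal policies exist at every budget, but no family of optimal policies is weakly equitable.*

The positive result covers the poverty gap.

**Theorem 2.** *Let $F$ satisfy Assumption 1, and suppose that either*

*(a) $L$ is decreasing, strictly convex, differentiable and bounded below, and $\bar B=\infty$; or*

*(b) $L$ is a positive multiple of an FGT loss with $\alpha\ge1$, and $\bar B=c$.*

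*There is a weakly equitable family $t_L(\cdot\,;B)$, $0\le B<\bar B$, in which each $t_L(\cdot\,;B)$ is the unique solution of (1).*

Uniqueness is up to null sets of $X$, which (1) cannot detect. The equity condition holds for every pair $x,x'$. Both theorems are proved in Appendix A.

## 3 Discussion & Implications

Our counterexample for Theorem 1 treats equally poor groups unequally. This violates (2) and so proves the theorem. The construction of Sahoo et al. (2026) has a further feature that their statement does not claim: the group that receives less is strictly poorer. A short supplement recovers this as well.

**Proposition 3.** *Let $L$ be as in Theorem 1. There are a budget and a population of two groups $x_1,x_2$, satisfying Assumption 1, such that $F_{Y\mid X=x_1}\preceq_{\rm SD}F_{Y\mid X=x_2}$, these two distributions differ, optimal policies exist, and all of them have $t(x_1)<t(x_2)$.*

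The proof of Theorem 2 also shows which hypotheses matter. Case (a) never uses Assumption 1. Case (b) uses it only to give each open subinterval of $(0,c)$ positive conditional probability.

In case (b) the family extends to budgets $B\ge c$ by taking the threshold $\lambda=0$ in (6) below. This pays everyone $c$ and has zero loss, and the proof of equity applies unchanged.

## Appendix A Proofs

### A.1 Proof of Theorem 1

**A Nonconvex Expected Loss.** The right limit $L_+(z)=\lim_{w\downarrow z}L(w)$ is nonconvex. Otherwise it would be continuous on $(0,\infty)$, and letting $w\uparrow z$ in $L_+(z)\le L(z)\le L_+(w)$ would give $L=L_+$ there. Since $L(0)\ge L_+(0)$, and raising a convex function at an endpoint keeps it convex, $L$ would be convex.

Let $Z$ have density $ze^{-z}$ on $\mathbb R_+$. For $\varepsilon>0$, define the decreasing function $g_\varepsilon(s)=\mathbb E[L(\varepsilon Z+s)]$. It is continuous by bounded convergence, because $\varepsilon Z+s$ almost surely avoids the countably many jumps of $L$. Bounded convergence also gives $g_\varepsilon\to L_+$ pointwise as $\varepsilon\downarrow0$.

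Limits of convex functions are convex, so some $g=g_\varepsilon$ is nonconvex. Thus there are $0\le u<v$ and $p\in(0,1)$ with
$$
p\,g(u)+(1-p)\,g(v)<g(r),\qquad r:=pu+(1-p)v. \tag{3}
$$

**Construction of $F$.** Let $X$ take two values $x_1,x_2$ with probabilities $p$ and $1-p$. Let $Y=\varepsilon Z$, independent of $X$. Assumption 1 holds. Transfers $(t_1,t_2)$ have loss $p\,g(t_1)+(1-p)\,g(t_2)$. This is continuous on the compact feasible set, so optimal policies exist at every budget.

**Weak Equity Violation.** At budget $0$ both groups receive nothing and have the same consumption distribution. Apply (2) with $B'=0$ and $B=r$ to both orderings of the groups. It shows that a feasible, weakly equitable family pays them a common amount $s\le r$ at budget $r$. Its loss is $g(s)\ge g(r)$. By (3), the feasible policy $(u,v)$ does strictly better. ∎

### A.2 Proof of Theorem 2

Let $\ell=-L'$, with $\ell(c)=0$ in case (b). In both cases $\ell$ is nonnegative and decreasing, and $L(y)-L(y+u)=\int_0^u\ell(y+s)\,ds$. Define the value of the $s$-th dollar paid to group $x$ as
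$$
m(x,s)=\mathbb E_x[\ell(Y+s)],\qquad s>0.
$$
This is jointly measurable, and it is finite because it is at most $\ell(s)$. By Tonelli's theorem, for all $u\ge0$,
$$
\int_0^u m(x,s)\,ds=\mathbb E_x[L(Y)-L(Y+u)]\ \le\ K:=L(0)-\inf L<\infty. \tag{4}
$$
We also have
$$
m(x,\cdot)\text{ is strictly decreasing and positive on }(0,\bar B),\text{ and zero on }[\bar B,\infty). \tag{5}
$$
In case (a), $\ell$ itself is strictly decreasing. In case (b), $\ell$ vanishes on $[c,\infty)$. For $0<s<s'<c$, the inequality $\ell(Y+s)\ge\ell(Y+s')$ is then strict on the event $\{c-s'<Y<c-s\}$, which has positive conditional probability by Assumption 1. In both cases, positivity follows from strict decrease and $m\ge0$. The two cases need no further distinction.

Now pay every dollar whose value exceeds $\lambda$. With $|\cdot|$ denoting Lebesgue measure, set
$$
t_\lambda(x)=\big|\{s>0:\ m(x,s)>\lambda\}\big|. \tag{6}
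$$
By (5), the set in (6) is empty or an interval starting at $0$. Moreover, for $\lambda>0$,
$$
m(x,s)>\lambda\ \text{ if }s<t_\lambda(x),\qquad m(x,s)<\lambda\ \text{ if }s>t_\lambda(x). \tag{7}
$$
By (4), $t_\lambda(x)\le K/\lambda$.

#### A.2.1 Existence

Let $\mu$ be the product of the law of $X$ and Lebesgue measure on $(0,\infty)$. By Tonelli's theorem, $t_\lambda$ is measurable and has cost
$$
C(\lambda):=\mathbb E[t_\lambda(X)]=\mu\{m>\lambda\}\le K/\lambda .
$$
By (5), $\mu\{m>0\}=\bar B$. Also $\mu\{m=\lambda\}=0$ for $\lambda>0$, since each $m(x,\cdot)$ takes that value at most once. So $C$ is a finite tail function without jumps on $(0,\infty)$, and it decreases continuously from $\bar B$ to $0$.

For $0<B<\bar B$, choose $\lambda(B)>0$ with $C(\lambda(B))=B$, and put $t_L(\cdot\,;B)=t_{\lambda(B)}$. Put $\lambda(0)=\infty$, so that $t_L(\cdot\,;0)=0$. Up to null sets, this is the only feasible policy at budget $0$.

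Fix $0<B<\bar B$ and write $\lambda=\lambda(B)$. For any feasible $t$, (4) gives
$$
\mathbb E[L(Y+t(X))]-\mathbb E[L(Y+t_\lambda(X))]
=\mathbb E\left[\int_{t(X)}^{t_\lambda(X)}\big(m(X,s)-\lambda\big)\,ds\right]+\lambda\big(B-\mathbb E[t(X)]\big). \tag{8}
$$
By (7), the oriented integral is strictly positive whenever $t(X)\ne t_\lambda(X)$, whichever of the two is larger. The last term is nonnegative by feasibility. Hence $t_\lambda$ is optimal.

#### A.2.2 Uniqueness

If $t$ is also optimal, the left side of (8) is zero. The integral must then vanish almost surely, so $t(X)=t_\lambda(X)$ almost surely.

#### A.2.3 Weak Equity

Let $0\le B'\le B<\bar B$, and write $W=Y+t_L(X;B')$. Since $C$ is decreasing, $\lambda(B')\ge\lambda(B)$, and so $t_L(x;B')\le t_L(x;B)$ for every $x$. Removing the first $t_L(x;B')$ dollars from the interval in (6) gives
$$
t_L(x;B)-t_L(x;B')=\big|\{s>0:\ \mathbb E_x[\ell(W+s)]>\lambda(B)\}\big|. \tag{9}
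$$
Suppose that $F_{W\mid X=x}\preceq_{\rm SD}F_{W\mid X=x'}$. For each $s>0$, the function $w\mapsto\ell(w+s)$ is bounded and decreasing, so $\mathbb E_x[\ell(W+s)]\ge\mathbb E_{x'}[\ell(W+s)]$. The set in (9) for $x$ therefore contains the set for $x'$. This is (2). ∎

### A.3 Proof of Proposition 3

Take $\varepsilon$, $Z$, $g$ and $u<r<v$ from Appendix A.1. Let $A$ be the decreasing affine function that agrees with $g$ at $u$ and $v$. By (3), $g(r)>A(r)$. Replace $u$ and $v$ by the nearest points on either side of $r$ at which $g=A$. Then $g>A$ throughout $(u,v)$.

Let the two groups be equally likely, with $Y=u+\varepsilon Z$ in group $x_1$ and $Y=r+\varepsilon Z$ in group $x_2$. At budget $(v-r)/2$, feasibility means $t_1+t_2\le v-r$. A feasible pair with $t_1\ge t_2$ has $u+t_1\in[u,v]$ and $r+t_2\in(u,v)$. Hence
$$
g(u+t_1)+g(r+t_2)>A(u+t_1)+A(r+t_2)\ge A(u)+A(v)=g(u)+g(v).
$$
So the policy $(0,v-r)$ has strictly smaller loss than every such pair. By compactness, the margin is at least some $\eta>0$.

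To meet Assumption 1, replace $Y$ by $Z$ on an independent event of probability $\delta\in(0,1)$. Both conditional densities are then continuous, and positive on $(0,\infty)$. The two distributions remain ordered and distinct. The loss remains continuous in $(t_1,t_2)$, so optimal policies exist.

The loss of each policy changes by at most $\delta K$, where $K=L(0)-\inf L$. Choose $\delta$ with $2\delta K<\eta$. Then $(0,v-r)$ still beats every feasible pair with $t_1\ge t_2$, so every optimal policy has $t_1<t_2$. ∎
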